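\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\any}{\mathord{?}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Adaptive Control beyond the Pure-feedback Form:\\
the Sign Patterns that Admit Global Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A necessary and sufficient structural condition is obtained for global adaptive state regulation of pseudo-affine nonlinear systems with any number of inputs and no triangular structure. Each coefficient is known only to be zero, uniformly positive, uniformly negative or unrestricted in sign. The coefficients may vary independently with time, state and input, and each is bounded by an unknown multiple of a known, arbitrarily fast growing function of the variable that it multiplies. The condition is that the sign pattern has no \emph{trap}, a finite combinatorial object introduced here. If there is no trap, a locally Lipschitz state feedback with one adaptive gain keeps all signals bounded and drives the state to zero from every initial condition. If there is a trap, switching among at most $2n$ linear systems, $n$ being the order, defeats every deterministic causal controller, even one that measures the coefficients. Deciding the condition is coNP-complete. Three numerical examples and a missile model illustrate the results.
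\end{abstract}

\section{Introduction}

Recursive Lyapunov design has long been the standard way to control nonlinear systems with large unmatched uncertainties. Adaptive backstepping was developed for lower triangular systems \citep{KKK}, and the parameter separation technique freed it from linear parameterizations \citep{LinQian}. \citet{Hou} carried this line of work to pure-feedback systems in pseudo-affine form. Their controller cancels nothing: it regulates the state with $n$ adaptive gains, using only the signs of the control coefficients and some growth functions. They also observed that the system functions may depend on the whole state, provided that their bounds remain triangular. What such a design really uses, therefore, is a table recording which variable may act on which equation, and with what sign. It is natural to ask for which tables adaptive regulation is possible at all.

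Several structures other than the lower triangular one are known to be sufficient for stabilization. They include feedforward systems \citep{MazencPraly} and systems built by alternating backstepping and forwarding steps \citep{SJK,SuFu}. The closest converse result is due to \citet{Wei}. He considered single-input linear systems containing a chain of sign-definite coefficients, the other entries being zero or independent time-varying uncertainties of arbitrary size. He proved that quadratic stabilization by linear feedback is possible exactly for the antisymmetric stepwise configurations. The restriction on the controller matters, since nonlinear feedback can stabilize uncertain linear systems that linear feedback cannot \citep{BlanchiniMegretski}.

Two other groups of results are related to the question but do not answer it. For a linear system with a given compact uncertainty set, stabilizability can be expressed through quadratic or polyhedral Lyapunov functions \citep{Barmish,Blanchini}. These criteria do not tell which structures admit such a function for all sizes of the uncertainty. Strong structural controllability \citep{MayedaYamada,Reissig,Jia} and sign stabilizability \citep{Hartung} do depend only on a pattern. However, they concern each member of the family separately, so the control may be chosen with full knowledge of the plant.

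In this paper the question is settled for arbitrary patterns with entries $0$, $+$, $-$ and $\any$ (unrestricted). The coefficients vary independently, and each obeys a known growth bound, up to an unknown factor, in the variable that it multiplies. We define a combinatorial obstruction called a trap. In its absence, one adaptive gain suffices for global regulation, whatever the growth bound. In its presence, no deterministic causal controller succeeds, even if the system is linear and its present coefficients are measured. Thus neither nonlinear growth nor ignorance of the bounds reduces the class of admissible structures. To our knowledge, the characterization is new even for linear systems with known bounds. The controller is obtained from convex sets assembled from small clusters of points placed far out along the coordinate axes. It covers patterns for which no time-invariant $\mathcal C^1$ feedback is robustly stabilizing. We also show that the condition is coNP-complete, so that, unless $\mathrm{P}=\mathrm{NP}$, no collection of normal forms recognizable in polynomial time can exhaust these patterns.

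\section{Problem Formulation}

Consider the pseudo-affine system
\begin{equation}
\dot x_i=\sum_{j=1}^{N}a_{ij}(t,x,u)\,x_j,\qquad i=1,\dots,n, \label{sys}
\end{equation}
where $x\in\R^n$ is the measured state, $u\in\R^m$ is the input, $N=n+m$ and $x_{n+l}:=u_l$. The functions $a_{ij}$ are unknown. The right side of (\ref{sys}) is measurable in $t$ and continuous in $(x,u)$, and solutions are understood in the sense of Carath\'eodory. Uniqueness is not required.

A \emph{sign pattern} is a matrix $P\in\{0,+,-,\any\}^{n\times N}$. We write $\Q(P)$ for the set of real matrices whose entries are zero, positive, negative or arbitrary, respectively, at these symbols. In products, $+$ and $-$ stand for $1$ and $-1$. The designer knows a pattern $P$ and a continuous nondecreasing function $\rho:[0,\infty)\to[1,\infty)$ such that the following hold for some unknown constant $c\ge1$.

\medskip
\textbf{Assumption 1:} $|a_{ij}(t,x,u)|\le c\,\rho(|x_j|)$ for all $i$ and $j$.

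\textbf{Assumption 2:} $a_{ij}=0$ if $P_{ij}=0$; $\;a_{ij}\ge 1/c$ if $P_{ij}=+$; and $a_{ij}\le-1/c$ if $P_{ij}=-$.

\medskip
\textbf{Regulation Problem:} Given $P$ and $\rho$, find a finite-dimensional, locally Lipschitz dynamic state feedback such that, for every system (\ref{sys}) satisfying Assumptions 1 and 2 and every initial condition, all closed-loop signals are bounded on $[0,\infty)$ and $x(t)\to0$.

\begin{remark}\label{rem:pf}
The systems of \citet{Hou} have the form $\dot x_i=\varphi_i+g_ix_{i+1}$, with
\[
|\varphi_i|\le c_i\rho_i(x_1,\dots,x_i)\sum_{j\le i}|x_j|,\qquad 0<b_i\le g_i\le B_i\phi_i(x_1,\dots,x_{i+1}).
\]
Suppose that the upper bound on $g_i$, which they need only for $i<n$, holds for $i=n$ too. Then Assumptions 1 and 2 hold for the \emph{pure-feedback pattern}: $P_{ij}=\any$ for $j\le i$, $P_{i,i+1}=+$, and $P_{ij}=0$ otherwise. Indeed, let $\rho(\tau)$ bound all $\rho_i$ and $\phi_i$ on $[-\tau,\tau]^N$. At each point choose $j\le i$ with $|x_j|$ largest, and write $\varphi_i$ as a multiple of $x_j$. If $|x_{i+1}|\ge|x_j|$, put $a_{i,i+1}=g_i$. Otherwise put $a_{i,i+1}=b_i$, and write $(g_i-b_i)x_{i+1}$ as a multiple of $x_j$ as well.
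\end{remark}

\section{Main results}

We begin with the structural condition. We then construct the controller, analyse the closed loop, and prove that the condition is necessary.

Vectors $w\in\R^n$ are regarded as elements of $\R^N$ by setting $w_j=0$ for $j>n$. The coordinate vectors are $e_j$, the span of $\{e_j:j\in J\}$ is $\R^J$, and $\sigma$ always denotes $1$ or $-1$. The unit sphere and the closed unit ball of $\R^n$ are $\Sp$ and $\Ba$. For a column $j$ define
\[
D_j(w)=\bigl\{\sgn\,(M^{\mathrm T}w)_j:\ M\in\Q(P)\bigr\}.
\]
This is the set of signs with which $x_j$ can enter the derivative of $w\cdot x$. We have $\sigma\in D_j(w)$ if and only if some row $i$ with $w_i\ne0$ has $P_{ij}=\any$ or $P_{ij}\sgn w_i=\sigma$. Hence $D_j(w)$ depends only on the sign vector of $w$, and is one of $\{0\}$, $\{1\}$, $\{-1\}$ and $\{-1,0,1\}$.

\begin{definition}
A \emph{trap} of $P$ is a nonempty set $T\subset\{-1,0,1\}^n\setminus\{0\}$ of vectors with a common support, such that every column $j=1,\dots,N$ satisfies at least one of the following conditions.
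\begin{itemize}
\item[(T1)] The entry $w_j$ is the same for all $w\in T$, and $0\in D_j(w)$ for all $w\in T$.
\item[(T2)] The index $j$ lies in the support, and for each $\sigma$ some $w\in T$ that maximizes $\sigma w_j$ over $T$ has $\sigma\in D_j(w)$.
\end{itemize}
\end{definition}

In particular, the input columns, and all other columns outside the support, must satisfy (T1).

\subsection{Control Scheme}

Throughout this subsection $P$ has no trap.

\medskip
\textbf{\emph{Step 0: Safe directions.}} Call the direction $\sigma e_j$ \emph{safe} for $w$ if $\sigma\notin D_j(w)$, and \emph{strictly safe} if $D_j(w)=\{-\sigma\}$. The set of $w$ for which a given direction is safe is closed. Also, $0\notin D_j(w)$ exactly when one of $\pm e_j$ is strictly safe for $w$.

\begin{lemma}\label{lem:alt}
\emph{(i)} For every nonempty $K\subset\Sp$ there are $j$ and $\sigma$ for which one of the following holds:
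\begin{itemize}
\item[\emph{(A)}] $w_j=0$ on $K$, and $\sigma e_j$ is strictly safe for some $w\in K$;
\item[\emph{(B)}] $\sigma e_j$ is safe for all $w\in K$, and strictly safe for some $w\in K$;
\item[\emph{(C)}] $w_j$ takes both signs on $K$, and $\sigma e_j$ is safe for all $w\in K$ with $\sigma w_j>0$.
\end{itemize}
\emph{(ii)} For nonempty $R\subset\{1,\dots,n\}$ let
\[
Z_R=\{w\in\Sp\cap\R^R:\ 0\in D_l(w)\text{ for every column }l\notin R\}.
\]
There is $j\in R$ such that $e_j$ is safe for all $w\in Z_R$ with $w_j>0$.
\end{lemma}

\begin{proof}
(i) We use the composition of sign vectors familiar from oriented matroids \citep{OM}: $v\circ v'$ is obtained from $v$ by replacing its zero entries by the corresponding entries of $v'$. If $\sigma\in D_j(v)$, then $\sigma\in D_j(v\circ v')$. If $0$ belongs to $D_j(v)$ and to $D_j(v')$, then it belongs to $D_j(v\circ v')$. Indeed, either $D_j(v)$ contains both signs, or $D_j(v)=\{0\}$ and $D_j(v\circ v')=D_j(v')$.

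Let $S$ be the set of sign vectors of the elements of $K$, let $\bar v$ be the composition of all members of $S$ in some order, and let $T=\{v\circ\bar v:v\in S\}$. The members of $T$ have a common nonempty support. Suppose that (A), (B) and (C) fail for all $j$ and $\sigma$, and fix a column $j$.

If $v_j=0$ on $S$, the failure of (A) gives $0\in D_j(v)$ for all $v\in S$, so (T1) holds. If $v_j$ takes both signs on $S$, the failure of (C) gives, for each $\sigma$, some $v\in S$ with $v_j=\sigma\in D_j(v)$, so (T2) holds. In the remaining case the $j$th entry is a nonzero constant on $T$. If $D_j(v)=\{0\}$ for all $v\in S$, then (T1) holds. If not, the failure of (B) shows that neither of $\pm e_j$ is safe on all of $S$, and (T2) holds. Thus $T$ is a trap, a contradiction.

(ii) Suppose not. Since $Z_R=-Z_R$, for every $j\in R$ and every $\sigma$ there is then $w\in Z_R$ with $\sigma w_j>0$ and $\sigma\in D_j(w)$. For $K=Z_R$ this excludes (A)--(C) when $j\in R$. The definition of $Z_R$ excludes them when $j\notin R$. This contradicts (i).
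\end{proof}

\textbf{\emph{Step 1: The worst-case derivative.}} Replacing $\rho(\tau)$ by the larger function $\int_0^2\rho(\tau v)\,\mathrm dv$, we may assume that $\tau\rho(\tau)$ is convex. For a parameter $c\ge1$ define the increasing convex function
\[
\psi_c(\tau)=\begin{cases}c\,\tau\rho(\tau),&\tau\ge0,\\ \tau/c,&\tau\le0,\end{cases}
\]
and, for $\xi\in\R^N$ and $w\in\Sp$,
\begin{equation}
H_c(\xi,w)=\sum_{P_{ij}=\pm}|w_i|\,\psi_c\bigl(P_{ij}\sgn(w_i)\,\xi_j\bigr)+\sum_{P_{ij}=\any}|w_i|\,\psi_c(|\xi_j|). \label{H}
\end{equation}
If Assumptions 1 and 2 hold with the constant $c$, a termwise comparison gives
\begin{equation}
w\cdot\dot x\le H_c\bigl((x,u),w\bigr). \label{wx}
\end{equation}
The function $H_c(\xi,w)$ is continuous in $(c,\xi,w)$, convex in $\xi$ and nondecreasing in $c$. It satisfies $H_c(0,w)=0$ and $H_c(-\xi,-w)=H_c(\xi,w)$. The following property is read off from (\ref{H}).
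\begin{itemize}
\item[(S)] If $\sigma e_j$ is safe for $w$, then $\lambda\mapsto H_c(\xi+\lambda\sigma e_j,w)$ is nonincreasing. If $\sigma e_j$ is strictly safe, this function decreases strictly to $-\infty$.
\end{itemize}
Fix $c$ until the end of Step 3 and write $H=H_c$. Let $H^0$ be defined in the same way, with $\rho$ replaced by the constant $\rho(1)$. It has the same properties and is also positively homogeneous, hence subadditive, in $\xi$. Moreover $H\le H^0$ for $|\xi|\le1$.

For a nonempty compact $X\subset\R^N$, put $h_X(w)=\max_{\xi\in X}w\cdot\xi$, and let $X(w)$ be the set of maximizers. We say that $X$ \emph{serves} $w\in\Sp$ for $H$ if
\[
H(\xi,w)<0\quad\text{for all }\xi\in X(w),
\]
and that it serves a set if it serves each of its elements. The same words are used for $H^0$. The points of $X$ are state-input pairs, and by (\ref{wx}) the state moves inwards at those pairs that are extreme in a served direction.

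The graph of $w\mapsto X(w)$ is compact, so the directions served by $X$ form an open subset of $\Sp$. Furthermore $(X\cup Y)(w)\subset X(w)\cup Y(w)$, and $(X\cup Y)(w)=X(w)$ when $h_X(w)>h_Y(w)$. The next lemma allows a coordinate that is invisible to the directions under consideration to be used as a virtual control.

\begin{lemma}\label{lem:free}
Let $K\subset\Sp$ and $X\subset\R^N$ be nonempty and compact, and let $J$ be a set of columns with $w_j=0$ for all $w\in K$ and $j\in J$. Suppose that for all $w\in K$ and $\xi\in X(w)$ there is $v\in\R^J$ with $H(\xi+v,w)<0$. Then, for every small $\varepsilon>0$, some nonempty compact subset of $X+\R^J+\varepsilon\Ba$ serves $K$ for $H$. The same holds with $H^0$ in place of $H$.
\end{lemma}

\begin{proof}
The set $\Gamma=\{(\xi,w):w\in K,\ \xi\in X(w)\}$ is compact. Hence there are a finite $F\subset\R^J$ and $\delta>0$ with $\min_{v\in F}H(\xi+v,w)\le-\delta$ on $\Gamma$. Define the compact set
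\[
X'=\{\xi+v+\varepsilon w':\ (\xi,w')\in\Gamma,\ v\in F,\ H(\xi+v,w')\le-\delta\}.
\]
For $w\in K$ we have $w\cdot(\xi+v+\varepsilon w')\le h_X(w)+\varepsilon$. Equality is attained, and it forces $w'=w$. So every point of $X'(w)$ is $\xi+v+\varepsilon w$ with $H(\xi+v,w)\le-\delta$. By uniform continuity on compact sets, $X'$ serves $K$ when $\varepsilon$ is small. The proof for $H^0$ is identical.
\end{proof}

\textbf{\emph{Step 2: Small clusters.}} We first treat the homogeneous function $H^0$ on sets of directions that share a safe coordinate.

\begin{lemma}\label{lem:small}
Let $K\subset\Sp$ be compact. Suppose that there is an index $j_0$ such that $w_{j_0}>0$ and $e_{j_0}$ is safe for all $w\in K$. Then some compact set serves $K$ for $H^0$.
\end{lemma}

\begin{proof}
We argue by induction on the number of sign vectors occurring in $K$; the hypothesis passes to compact subsets. If $K$ is empty, take $\{0\}$. Otherwise apply Lemma \ref{lem:alt}(i).

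In cases (A) and (B) let $K_1=\{w\in K:H^0(\sigma e_j,w)\ge0\}$. This compact set contains no $w$ for which $\sigma e_j$ is strictly safe. It therefore has fewer sign vectors than $K$, and some $X_1$ serves it. For $\lambda\ge0$,
\begin{equation}
H^0(\xi+\lambda\sigma e_j,w)\le H^0(\xi,w)+\lambda H^0(\sigma e_j,w). \label{sub}
\end{equation}
In case (A), (\ref{sub}) shows that Lemma \ref{lem:free} applies to $K$, $X_1$ and $J=\{j\}$, which gives the required set. In case (B), $H^0(\sigma e_j,w)\le0$ on $K$, and this function has a negative upper bound on the compact set of those $w\in K$ that $X_1$ does not serve. By (\ref{sub}), $X_1+\lambda\sigma e_j$ serves $K$ for large $\lambda$.

In case (C), the induction hypothesis gives $X_0$ serving $K\cap\{\sigma w_j\le0\}$. By (S) we may translate $X_0$ along $e_{j_0}$ until $h_{X_0}>0$ on $K$. By openness and compactness, $X_0$ serves $K\cap\{\sigma w_j\le\varepsilon\}$ for some $\varepsilon>0$. Choose $\lambda>0$ and then $\varepsilon'\in(0,\varepsilon)$ so that
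\[
\lambda\varepsilon'<\min_Kh_{X_0}\le\max_Kh_{X_0}<\lambda\varepsilon .
\]
The set $K_1=K\cap\{\sigma w_j\ge\varepsilon'\}$ also has fewer sign vectors than $K$, so some $X_1$ serves it. By homogeneity and (S), so does $Y=\lambda\sigma e_j+\eta X_1$ for every $\eta>0$. For small $\eta$ we have, on $K$, $h_Y<h_{X_0}$ where $\sigma w_j\le\varepsilon'$, and $h_Y>h_{X_0}$ where $\sigma w_j\ge\varepsilon$. The directions in between are served by both sets. Hence $X_0\cup Y$ serves $K$.
\end{proof}

\textbf{\emph{Step 3: Large sets.}} We now return to $H$. Moving a small cluster along a safe direction costs nothing, however fast $\rho$ grows. This yields sets of any size.

\begin{lemma}\label{lem:large}
For every $R\subset\{1,\dots,n\}$ and every $L\ge2$, there is a compact $X$ that serves $K_R=\Sp\cap\R^R$ for $H$ and satisfies $h_X>L$ on $K_R$.
\end{lemma}

\begin{proof}
We use induction on $|R|$. For $R=\emptyset$ take $X=\{0\}$. Otherwise choose $j\in R$ by Lemma \ref{lem:alt}(ii), and let $X_0$ be the set obtained for $R\setminus\{j\}$. There is $\varepsilon\in(0,1)$ such that $X_0$ serves $K_R\cap\{|w_j|\le\varepsilon\}$ and $h_{X_0}>L$ there. Choose $\lambda$ with
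\begin{equation}
\lambda\varepsilon-1>\max\bigl\{L,\ \max_{K_R}h_{X_0}\bigr\}. \label{lam}
\end{equation}
Let $K^+=K_R\cap\{w_j\ge1/\lambda\}$, which contains $e_j$, and let $K$ be the compact set of those $w\in K^+$ for which $e_j$ is safe.

By Lemma \ref{lem:small}, some $X_1$ serves $K$ for $H^0$. After scaling, $X_1$ lies in the ball of radius $1/2$, so it serves $K$ for $H$. By (S), so does $\lambda e_j+X_1$. If $w\in K^+\setminus K$, the choice of $j$ gives $w\notin Z_R$. Hence some $\pm e_l$ with $l\notin R$ is strictly safe for $w$. By (S) again, Lemma \ref{lem:free} applies to $K^+$ and $\lambda e_j+X_1$, with $J$ the set of columns outside $R$. We obtain a compact $Y$ that serves $K^+$ and satisfies
\[
|h_Y(w)-\lambda w_j|\le1\qquad\text{for all }w\in K_R .
\]
By symmetry, $-Y$ serves $-K^+$, and $|h_{-Y}(w)+\lambda w_j|\le1$ on $K_R$.

Put $X=X_0\cup Y\cup(-Y)$. Let $w\in K_R$ with $w_j\ge0$; the other case is symmetric. Then $h_{-Y}(w)\le1<L$. If $w_j\ge\varepsilon$, then $h_Y(w)>\max\{L,h_{X_0}(w)\}$ by (\ref{lam}), so $X(w)=Y(w)$, and $Y$ serves $w$. If $w_j\le\varepsilon$, then $X_0$ serves $w$ and $h_{X_0}(w)>L$. In this case either $w_j\ge1/\lambda$ and $Y$ serves $w$ too, or $h_Y(w)\le2\le L$ and $X(w)=X_0(w)$. In all cases $X$ serves $w$ and $h_X(w)>L$.
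\end{proof}

\textbf{\emph{Step 4: Control law and update law.}} The passage from such sets to a feedback uses familiar devices: gauge functions \citep{Blanchini}, convex hulls \citep{HuLin} and a partition of unity \citep{Artstein}.

For $l=1,2,\dots$ in turn, apply Lemma \ref{lem:large} with $R=\{1,\dots,n\}$ to obtain $X_l$ serving $\Sp$ for $H_{l+1}$, and put $Y_l=\conv X_l+\varepsilon_l\Ba$. Since $Y_l(w)=\conv X_l(w)+\varepsilon_lw$, convexity and compactness show that $Y_l$ also serves $\Sp$ for $H_{l+1}$ if $\varepsilon_l>0$ is small. By taking $L$ large at each stage we arrange that $h_{Y_1}\ge1$ and $h_{Y_{l+1}}\ge h_{Y_l}+1$ on $\Sp$. For $l\le s\le l+1$ define
\[
Y_s=(l+1-s)Y_l+(s-l)Y_{l+1},\qquad h(w,s)=h_{Y_s}(w).
\]
A maximizer over $Y_s$ is a convex combination of maximizers over $Y_l$ and $Y_{l+1}$. Since $H_s\le H_{l+1}\le H_{l+2}$, the set $Y_s$ serves $\Sp$ for $H_s$.

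Let $\Omega_s$ be the projection of $Y_s$ onto $\R^n$. It is compact and convex with support function $h(\cdot,s)$, so
\begin{equation}
\Omega_1\supset\Ba,\qquad \Omega_{s+\delta}\supset\Omega_s+\delta\Ba\quad(\delta\ge0). \label{nest}
\end{equation}
Define
\[
V(x,s)=\max_{w\in\Sp}\frac{w\cdot x}{h(w,s)},\qquad r(x)=\min\{s\ge1:x\in\Omega_s\}.
\]
The function $V$ is locally Lipschitz, nonincreasing in $s$, and positive definite and positively homogeneous in $x$. We have $\Omega_s=\{x:V(x,s)\le1\}$, and $r$ is Lipschitz by (\ref{nest}). Being the sum of a convex set and a ball, $\Omega_s$ has a unique outer unit normal at each boundary point. For $x\neq0$ the maximizer $w(x,s)$ in the definition of $V$ is therefore unique and continuous, and $\nabla_xV=w(x,s)/h(w(x,s),s)$.

For $z\in\Sp$, $s\ge1$ and $b\in\R^m$ put
\[
G(z,s,b)=\frac{1}{h(w(z,s),s)}\,H_s\!\left(\frac{(z,b)}{V(z,s)},\,w(z,s)\right).
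\]
This function is continuous, and convex in $b$. The boundary point $z/V(z,s)$ of $\Omega_s$ is the projection of a point of $Y_s(w(z,s))$, so for each $(z,s)$ some $b$ makes $G$ negative. The same $b$ works near $(z,s)$. A partition of unity now gives a smooth $\beta:\Sp\times[1,\infty)\to\R^m$ with $G(z,s,\beta(z,s))<0$. Choose a smooth $\mu:[1,\infty)\to(0,1]$ such that $G(z,s,\beta(z,s))\le-\mu(s)$, and let
\[
\alpha(x,s)=|x|\,\beta(x/|x|,s)\quad(x\ne0),\qquad\alpha(0,s)=0 .
\]
The control law and the update law are
\begin{equation}
u=\alpha(x,s),\qquad \dot k=\mu(s)V(x,s),\qquad s=\max\{k,r(x)\}. \label{ctrl}
\end{equation}
They are locally Lipschitz in $(x,k)\in\R^n\times\R$ and depend only on $P$ and $\rho$.

\subsection{Stability Analysis}

\begin{theorem}\label{thm:suff}
Let $P$ have no trap, and let system (\ref{sys}) satisfy Assumptions 1 and 2. Then every maximal solution of (\ref{sys}) and (\ref{ctrl}) exists on $[0,\infty)$, the signals $x$, $u$ and $k$ are bounded, and $x(t)\to0$. The gain $k(t)$ increases to a limit not exceeding $\bar k+1$, where $\bar k=\max\{c,k(0),r(x(0))\}$.
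\end{theorem}

\begin{proof}
Since $s\ge r(x)$, we always have $V(x,s)\le1$. For $x\ne0$ and $z=x/|x|$,
\[
(x,u)=V(x,s)\,\frac{(z,\beta(z,s))}{V(z,s)} .
\]
Using (\ref{wx}), the convexity of $H_s$ and $H_s(0,w)=0$, we obtain, for almost all $t$,
\begin{equation}
\nabla_xV(x,s)\cdot\dot x\le-\mu(s)V(x,s)\qquad\text{whenever }s\ge c. \label{dec}
\end{equation}
At $x=0$ we have $u=0$ and $\dot x=0$, so (\ref{dec}) remains true if its left side is read as a directional derivative.

We first show that
\begin{equation}
r(x(t))\le\max\{\bar k,k(t)\}. \label{rb}
\end{equation}
This holds at $t=0$. At almost every time at which it fails, $s=r(x)>c$, and (\ref{dec}) gives $V(x(t+\tau),s(t))<1$ for small $\tau>0$. Hence $r(x(t+\tau))\le r(x(t))$. The absolutely continuous function $r(x(t))$ is thus nonincreasing on every interval on which (\ref{rb}) fails. Since the right side of (\ref{rb}) is nondecreasing, there is no such interval.

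Either $k$ stays below $\bar k$, or $k(t_0)=\bar k$ for some $t_0$. In the second case (\ref{rb}) gives $s=k\ge c$ for $t\ge t_0$. Since $V$ is nonincreasing in its second argument and $\dot k\ge0$, (\ref{dec}) yields
\[
\frac{\mathrm d}{\mathrm dt}\bigl(V(x,k)+k\bigr)\le-\mu(k)V(x,k)+\dot k=0 .
\]
In both cases $k\le\bar k+1$. By (\ref{rb}), $s\le\bar k+1$ and $x\in\Omega_{\bar k+1}$. So the solution exists for all time, and $u$ and $\dot x$ are bounded.

Finally, as $s$ ranges in a compact interval, $\dot k\ge\nu|x|$ for some $\nu>0$. Therefore $|x|$ is integrable on $[0,\infty)$, and Barbalat's lemma gives $x(t)\to0$.
\end{proof}

\begin{remark}\label{rem:static}
If $c$ is known, one may freeze $k=c$. On $\Omega_c$ the controller is then the static feedback $u=\alpha(x,c)$, and (\ref{dec}) gives $\dot V\le-\mu(c)V$. The origin is thus exponentially stable, uniformly over all systems with that constant $c$.
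\end{remark}

\subsection{Necessity of the Condition}

For a finite set $\mathcal M\subset\Q(P)$ consider the switched linear system
\begin{equation}
\dot x=M(t)\begin{bmatrix}x\\u\end{bmatrix},\qquad M(t)\in\mathcal M,\qquad x(0)=x_0. \label{sw}
\end{equation}
It satisfies Assumptions 1 and 2 for every $\rho$. A \emph{causal strategy} assigns a locally integrable input on $[0,\infty)$ to every measurable signal $M(\cdot)$, in such a way that signals agreeing on $[0,t)$ receive inputs agreeing almost everywhere on $[0,t)$. This covers every deterministic causal controller that gives a well-posed closed loop on $[0,\infty)$. The controller may know $\mathcal M$ and $x_0$ and may measure $M(t)$.

\begin{theorem}\label{thm:nec}
If $P$ has a trap, there are a set $\mathcal M\subset\Q(P)$ of at most $2n$ matrices and an open half-space of $\R^n$ with the following property. For every $x_0$ in the half-space and every causal strategy, some piecewise constant signal $M(\cdot)$ keeps the solution of (\ref{sw}) bounded away from zero.
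\end{theorem}

\begin{proof}
We first construct a set $Q$ of at most $2n$ nonzero vectors and matrices $M_q\in\Q(P)$, $q\in Q$, such that, with $W(x)=\max_{q\in Q}q\cdot x$,
\begin{equation}
q^{\mathrm T}M_q\begin{bmatrix}x\\u\end{bmatrix}\ge q\cdot x-W(x)\qquad\text{for all }x,\ u. \label{chet}
\end{equation}
Let $T$ be a trap and $J$ the set of columns that do not satisfy (T1). These columns satisfy (T2), so they lie in the support. Define $p\in\R^n$ by $p_i=2w_i$ if $w_i$ is constant on $T$, and $p_i=0$ otherwise. Note that the columns of a matrix in $\Q(P)$ can be chosen, and multiplied by positive numbers, independently.

If $J$ is empty, then $T=\{p/2\}$, and (T1) provides $M_p$ with $M_p^{\mathrm T}p=0$. Take $Q=\{p\}$.

Otherwise let $\varepsilon=1/(3n)$. For $j\in J$ and each $\sigma$, take $w^{j\sigma}\in T$ as in (T2), and let $Q$ consist of the vectors
\[
q^{j\sigma}=p+\sigma e_j+\varepsilon\sum_{l\in J}w^{j\sigma}_le_l .
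\]
The sign vector of $q=q^{j\sigma}$ is $w^{j\sigma}$. Indeed, $q_i=0$ outside the support. If $w_i$ is a nonzero constant on $T$, then $|q_i-2w_i|<2$. If $w_i$ is not constant, then $i\in J$ and $q_i=\varepsilon w_i^{j\sigma}$, unless $i=j$, in which case $w_j^{j\sigma}=\sigma$ and $q_j=(1+\varepsilon)\sigma$.

By (T1) and (T2) we can therefore choose $M_q\in\Q(P)$ so that $y=M_q^{\mathrm T}q$ satisfies
\[
y_j=\sigma,\qquad y_l=0\quad(l\notin J),\qquad |y_l|\le\varepsilon\quad(l\in J\setminus\{j\}).
\]
The input components of $y$ vanish, so the left side of (\ref{chet}) is $y\cdot x$. With $d=\max_{l\in J}|x_l|$ we have
\[
(q-y)\cdot x\le p\cdot x+2n\varepsilon d=p\cdot x+(1-n\varepsilon)d\le W(x),
\]
which is (\ref{chet}).

Now let $\mathcal M=\{M_q:q\in Q\}$, and suppose that $W(x_0)=2\delta>0$; this holds on an open half-space. Fix a causal strategy. At $t_0=0$ select $q$ with $q\cdot x=W(x)$, and hold $M_q$ until the first time $t_1$ at which $W(x)-q\cdot x=\delta e^{-t}$. Then select a new maximizing $q$, and continue in the same way. Each $t_{i+1}>t_i$ is computed from the response of the strategy to the signal that stays constant after $t_i$. By causality, later switches do not change the trajectory already constructed.

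By (\ref{chet}), the derivative of $q(t)\cdot x(t)$ is at least $-\delta e^{-t}$ between switches. At $t_i$ this quantity jumps up by $\delta e^{-t_i}$. Hence
\begin{equation}
W(x(t))\ge q(t)\cdot x(t)\ge\delta+\sum_{0<t_i\le t}\delta e^{-t_i}. \label{low}
\end{equation}
If the $t_i$ accumulated at a finite time, we could extend the signal beyond that time by a constant. The resulting solution of (\ref{sw}) would be continuous, whereas (\ref{low}) would make it unbounded on a finite interval. So the signal is piecewise constant on $[0,\infty)$, and $W(x(t))\ge\delta$ for all $t$.
\end{proof}

\begin{theorem}\label{thm:main}
For every sign pattern $P$ the following statements are equivalent.
\begin{itemize}
\item[\emph{(i)}] $P$ has no trap.
\item[\emph{(ii)}] For every $\rho$, the Regulation Problem is solved by a controller with one adaptive gain.
\item[\emph{(iii)}] For some $\rho$, the Regulation Problem is solvable.
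\item[\emph{(iv)}] For every finite $\mathcal M\subset\Q(P)$ and every $x_0$, some causal strategy makes the solution of (\ref{sw}) tend to zero for all signals $M(\cdot)$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:suff} shows that (i) implies (ii), which implies (iii). A locally Lipschitz controller applied to (\ref{sw}) gives unique solutions, so a controller as in (iii) defines a causal strategy as in (iv). Theorem \ref{thm:nec} shows that (iv) implies (i).
\end{proof}

The condition is simpler when every state may act on its own equation with either sign, as in pure-feedback systems.

\begin{corollary}\label{cor}
\emph{(a)} If $P_{ii}=\any$ for all $i$, the statements of Theorem \ref{thm:main} hold if and only if every matrix in $\Q(P)$ has rank $n$.

\emph{(b)} Deciding whether the statements of Theorem \ref{thm:main} hold for a given pattern is coNP-complete.
\end{corollary}

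\begin{proof}
(a) If $M^{\mathrm T}w=0$ with $M\in\Q(P)$ and $w\ne0$, then $\{\sgn w\}$ is a trap. Conversely, let $w$ belong to a trap. Then $0\in D_j(w)$ for every $j$: outside the support by (T1), and inside it because $P_{jj}=\any$. So $M^{\mathrm T}w=0$ for some $M\in\Q(P)$.

(b) The vectors $w^{j\sigma}$ in the proof of Theorem \ref{thm:nec} themselves form a trap when $J\ne\emptyset$, and $T$ is a singleton when $J=\emptyset$. So a pattern with a trap has one with at most $2n$ elements, which can be checked in polynomial time. It is NP-complete to decide whether a rectangular $\{0,+,-\}$ pattern $B$ contains a matrix with linearly dependent rows \citep{KLM}. By (a), this happens exactly when the pattern with state part $\operatorname{diag}(\any,\dots,\any)$ and input part $B$ has a trap.
\end{proof}

\begin{remark}
In Assumption 1, $\rho(|x_j|)$ cannot be replaced by a function of the whole state. Consider $\dot x_1=-x_1+x_1^2x_2$, $\dot x_2=-x_2$, with a zero input column and $P_{12}=\any$. Every switched linear system (\ref{sw}) with this pattern is exponentially stable, so there is no trap. Yet $z=x_1x_2$ obeys $\dot z=z^2-2z$ and escapes in finite time if $z(0)>2$.
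\end{remark}

\begin{remark}
The constants in Steps 1--4 are chosen by compactness, and no estimate of the control magnitude is claimed. Theorem \ref{thm:nec} uses the freedom to choose the coefficients independently and of any size. A pattern with a trap may still be controlled if relations between the coefficients, or sufficiently tight bounds, are known.
\end{remark}

\section{Examples}

We apply the criterion to three patterns and then to a flight control model.

\subsection{Numerical Examples}

\emph{The pure-feedback pattern is maximal.} For the pattern of Remark \ref{rem:pf}, let $i$ be the largest index in the support of $w$. Then $D_{i+1}(w)=\{\sgn w_i\}$, so column $i+1$ satisfies neither (T1) nor (T2), and there is no trap. Now replace any zero $P_{ij}$, $j\ge i+2$, by another symbol. There is a sign vector $w$ with support $\{i,j-1\}$ and $0\in D_j(w)$. Every earlier column has a $\any$ in row $j-1$, and every later column vanishes on the support. Hence $\{w\}$ is a trap.

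\medskip
\emph{A pattern without zeros that needs nonsmooth feedback.} Let $n=3$, $m=4$ and
\[
P=\left[\begin{array}{ccc|cccc}
\any&\any&\any&+&+&-&-\\
\any&\any&\any&+&-&+&-\\
\any&\any&\any&+&-&-&+
\end{array}\right].
\]
Every nonzero sign vector agrees on its support with an input column or its negative. So all matrices in $\Q(P)$ have rank $3$, and by Corollary \ref{cor}(a) the Regulation Problem is solvable for every $\rho$.

On the other hand, let $\dot\zeta=f(x,\zeta)$, $u=g(x,\zeta)$ be any $\mathcal C^1$ controller with $f(0,0)=0$ and $g(0,0)=0$. We show that the origin is unstable for some constant linear plant $[A\ B]\in\Q(P)$ with $c=5$. Choose $\lambda\in(0,1]$ that is not an eigenvalue of $f_\zeta$, and put
\[
F=g_x+g_\zeta(\lambda I-f_\zeta)^{-1}f_x\in\R^{4\times3},
\]
the derivatives being taken at the origin. Let $E\subset\R^4$ be the set of vectors with three entries equal to $1$ and the remaining entry in $[-3,1]$. It is connected, and its four endpoints sum to zero, so it meets every hyperplane through the origin.

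For $u\in E$, each row of the input pattern produces positive terms and negative terms whose total magnitudes both lie in $[1,5]$. Weighting each group by the total magnitude of the other gives a matrix $B$ with the required signs, entries of modulus in $[1,5]$, and $Bu=0$. Either $F$ has a nontrivial kernel or its range meets $E$. In both cases $BFv=0$ for some such $B$ and some $v\ne0$. With $A=\lambda I$, the vector $(v,(\lambda I-f_\zeta)^{-1}f_xv)$ is an eigenvector of the linearized closed loop with eigenvalue $\lambda>0$. Thus the stability obtained in Remark \ref{rem:static} by Lipschitz feedback cannot be obtained by such a $\mathcal C^1$ controller.

\medskip
\emph{A trap caused by time variation.} Let
\[
P=\left[\begin{array}{ccc|c}
0&+&0&\any\\
0&\any&+&0\\
0&0&0&+
\end{array}\right].
\]
Every constant system with this pattern is controllable. Indeed, suppose that $w^{\mathrm T}[A-\lambda I\ \ B]=0$. If $\lambda\ne0$, columns $1$, $4$ and $3$ give $w=0$; if $\lambda=0$, columns $3$, $2$ and $4$ do. Nevertheless $\{(1,1,1),(1,-1,-1)\}$ is a trap, since columns $1$ and $4$ satisfy (T1) and columns $2$ and $3$ satisfy (T2). The mechanism can be seen in the two systems
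\[
\dot x_1=x_2-\sigma u,\qquad \dot x_2=(1-\sigma)x_2+x_3,\qquad \dot x_3=u .
\]
In mode $\sigma$, the derivative of $x_1+\sigma(x_2+x_3)$ is $\sigma(x_2+x_3)$, whatever the input. So $x_1+|x_2+x_3|$ cannot decrease while $\sigma$ has the sign of $x_2+x_3$.

\subsection{Realistic Example}

A short-period model of the pitch channel of a missile, with a first-order actuator, is
\begin{equation}
\left\{\begin{array}{l}
\dot x_1=-Z_\alpha x_1+x_2-Z_\delta x_3,\\
\dot x_2=M_\alpha x_1-M_\omega x_2+\kappa M_\delta x_3,\\
\dot x_3=(u-x_3)/\tau_a .
\end{array}\right. \label{mis}
\end{equation}
Here $x_1$ is the angle of attack, $x_2$ the pitch rate, $x_3$ the fin deflection and $u$ its command. We have $\kappa=-1$ for tail fins and $\kappa=1$ for canards. Suppose that $Z_\alpha$, $Z_\delta$, $M_\omega$, $M_\delta$ and $1/\tau_a$ are uniformly positive, that $M_\alpha$ may have either sign, and that Assumption 1 holds. The fin lift $Z_\delta x_3$ destroys the triangular form and is usually neglected in backstepping designs. Keeping it gives the pattern
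\[
P=\left[\begin{array}{ccc|c}
-&+&-&0\\
\any&-&\kappa&0\\
0&0&-&+
\end{array}\right].
\]
In any trap, column $4$ forces $w_3=0$, so column $3$ must satisfy (T1).

For tail fins this leaves only $w=\pm(1,-1,0)$. Then $D_2(w)=\{-w_2\}$, and column $2$ satisfies neither (T1) nor (T2). There is no trap, so (\ref{ctrl}) regulates (\ref{mis}) globally, without any known bound on the size of the fin lift.

For canards $\{(1,1,0)\}$ is a trap. Indeed, $x_1+x_2$ is constant if $M_\alpha=Z_\alpha$, $M_\omega=1$ and $M_\delta=Z_\delta$. For this configuration, some quantitative knowledge of the coefficients is indispensable.

\section{Conclusion}

This paper has determined the sign patterns for which pseudo-affine systems satisfying Assumptions 1 and 2 can be globally regulated by a single adaptive state feedback. They are exactly the patterns without a trap. For these patterns, one adaptive gain and a locally Lipschitz control law suffice for any known growth function. For all other patterns, at most $2n$ linear modes defeat every deterministic causal controller. The condition is coNP-complete, and it includes patterns for which time-invariant $\mathcal C^1$ feedback cannot give robust stability.

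\end{document}
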